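# MODE: How Many Hessian Outliers Can Module-wise Training Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

Module-wise training, as in MISA, spends its memory budget on several small modules instead of one layer, and keeps them active for many steps. We determine what this finer granularity is worth when each active set is optimized fully. Suppose that $K$ of $B$ modules are active, and that the curvature lies in $[\mu,L]$ apart from $k$ arbitrarily large outliers. The optimal worst-case fraction of the optimality gap removed in one epoch is exactly

$$\Big(1+\frac L\mu\cdot\frac{B-K}{K-k}\Big)^{-1}\quad\text{if }K>k,$$

and zero otherwise, whatever the module sizes. A fixed distribution, **M**odule-wise **O**utlier **DE**flation (**MODE**), attains it. For general spectra we prove a volume sampling theorem for modules, which replaces the dimension in the known bounds by the number of modules. Finally, uniform sampling can lose a factor exponential in $k$, and softmax sampling by current gradient norms can stall on a single outlier.

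## 1 Introduction

Block coordinate methods save memory in language model training by storing gradients and optimizer states only for active parameters. BAdam [2] and LISA [3] activate whole layers. MISA, due to Liu et al. [1], activates a collection of weight matrices, called modules, drawn from across the network. It trains them for $T$ steps and then draws again.

Liu et al. justify the finer partition through a one-step bound, in which each module contributes its squared gradient norm. Modules that stay active for many steps can also compensate for each other. If moving one module pushes the model up a steep direction, a second module can cancel that push. This matters because neural network Hessians often have a few eigenvalues far above the rest [4].

**Motivating questions.** We study this compensation through three questions.

> *Q1. At a fixed memory budget, what is gained by activating more, smaller modules?*

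A layer has millions of coordinates, so it might seem large enough to handle a few steep directions. In the worst case, only the number of separately selectable pieces helps.

> *Q2. Which part of the spectrum governs module-wise convergence?*

Spectral bounds for coordinate sampling sum eigenvalues up to the dimension $d$. For modules, one would like the sum to stop near $B$.

> *Q3. Can per-module importance scores realize the gain?*

Compensation is a property of a set of modules, whereas MISA scores each module separately.

**Main contributions.** We measure a sampler by a cost $\gamma$: in expectation, one epoch is at least as good as the Moreau envelope with penalty $\gamma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a matrix bounding the curvature.

- **C1. Exact value of granularity.** MODE has cost at most $\lambda_{k+1}(B-K)/(K-k)$, and this is optimal, including the constant. At budget $\delta=K/B$ it equals
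$$\lambda_{k+1}\cdot\frac{1-\delta}{\delta}\cdot\frac K{K-k}.$$
So granularity has no worst-case value when $k=0$, and each outlier uses up exactly one active module. This answers **Question 1**.
- **C2. Volume sampling for modules.** One sampler has cost at most $(\lambda_{k+1}+\dots+\lambda_{k+B})/(K-k)$ for all $k<K$ simultaneously. For every prescribed decay of the spectrum, this is tight up to constant factors in the cost and in $K$. This answers **Question 2**.
- **C3. Choice of scores.** Uniform weights and gradient-norm weights can both miss the gain. Fixed curvature-based weights recover it up to a constant. This answers **Question 3**.

**Table 1.** Bounds on the cost $\gamma$. For a flat bulk spectrum, the last two rows improve the second by about $d/B$, the size of a module.

| Result | Active set | Cost |
|---|---|---|
| Nesterov [5] | one module | $\sum_b\lVert H_{bb}\rVert$ |
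| Volume sampling [8], with [10] | $K$ coordinates, or the modules containing them | $\frac1{K-k}\sum_{i=k+1}^{d}\lambda_i$ |
| **Theorem 3** | $K$ modules | $\frac1{K-k}\sum_{i=k+1}^{k+B}\lambda_i$ |
| **Theorems 1 and 2** | $K$ modules | $\frac{B-K}{K-k}\lambda_{k+1}$, exact |

## 2 Related Work

**Partitions and subspace minimization.** Qu et al. [6] express the rate of an arbitrary sampler through an expected inverse of principal submatrices. Tu et al. [7] show that random coordinate sets can beat every fixed partition by an unbounded factor. Their example is the identity plus a multiple of $\mathbf 1\mathbf 1^\top$. Its limiting rate $(K-1)/(B-1)$ agrees with our formula at $k=1$ and $L=\mu$.

**Determinantal sampling.** The closest result is that of Rodomanov and Kropotov [8], who show that volume sampling of $K$ scalar coordinates removes the top $K-1$ eigenvalues from the rate. Mutný et al. [9] analyze determinantal sets of random size. Lok and Rebrova [11] remove outliers by keeping pivot coordinates active. All these bounds involve the entire tail of the spectrum. Selection of indivisible column blocks is studied in [13], with maximum volume as the objective.

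**Linear coupling constraints.** Infinite outliers act as linear constraints. It is known that $k$ constraints call for $k+1$ active coordinates. Tseng and Yun [14] select these greedily, Necoara and Patrascu [15] sample blocks uniformly, and Reddi et al. [16] use pairs of blocks under a rank condition. We obtain the sharp constant with a fixed distribution and arbitrary blocks.

**Tools.** For scalar modules, MODE reduces to the reverse iterative volume sampling of Dereziński and Warmuth [12]. Martingales that preserve linear measurements underlie balanced survey sampling [17]. Proposition 1 is a form of the stable decomposition principle [18]. Our second sampler uses a determinant relaxation in the spirit of [22], and its analysis uses the reverse Cauchy–Schwarz inequality familiar from Lorentzian polynomials [20].

## 3 Module-wise Outlier Deflation

### 3.1 Problem Formulation

Write $\theta=(\theta_1,\dots,\theta_B)\in\mathbb R^d$ with $\theta_b\in\mathbb R^{d_b}$, and let $U_b$ embed $\mathbb R^{d_b}$ as the $b$-th block. For $S\subseteq[B]$, let $\mathbb R^S$ be the space of vectors supported on the modules in $S$. Fix $1\le K<B$.

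**Assumption 1.** The loss $f$ is differentiable, $f^*=\inf f$ is finite, and for some $H\succ0$,
$$f(\theta+h)\le f(\theta)+\langle\nabla f(\theta),h\rangle+\tfrac12\|h\|_H^2\quad\text{for all }\theta,h.$$

Here $\|h\|_H^2=h^\top Hh$. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$, and we set $\lambda_i=0$ for $i>d$.

An *epoch* chooses a set $S$ with $|S|\le K$ and minimizes $f$ over $\theta+\mathbb R^S$. Denote the infimum by $f_S(\theta)$. This models a long inner loop. Corollary 1 and Proposition 2 cover inexact and short inner loops.

### 3.2 Block Sampling Strategy

A *sampler* is a distribution on sets of at most $K$ modules. Let $H_S^{-1}$ be the inverse of the principal submatrix $H_{SS}$, padded with zeros. A sampler has *cost at most* $\gamma\ge0$ if it satisfies the following conditions.

**Proposition 1.** *The following are equivalent.*

1. $\mathbb E H_S^{-1}\succeq(H+\gamma I)^{-1}$.
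2. *For every $x$ there is a random $y\in\mathbb R^S$ with $\mathbb Ey=x$ and $\mathbb E\|y-x\|_H^2\le\gamma\|x\|^2$.*
3. *For every $f$ satisfying Assumption 1 and all $\theta,z$,*
$$\mathbb Ef_S(\theta)\le f(z)+\tfrac\gamma2\|z-\theta\|^2.\tag{1}$$

*It suffices to check (1) for $f=\frac12\|\cdot\|_H^2$.*

Condition 2 tells us how to remove outliers: sparsify $x$ without bias, and make no error in the outlier directions.

### 3.3 The MODE Method

Let $0\le k<K$. Let $V\in\mathbb R^{d\times k}$ hold the top $k$ orthonormal eigenvectors of $H$, with row blocks $V_b$. Put $M_b=V_b^\top V_b$ and $M_S=\sum_{b\in S}M_b$.

> **Algorithm 1: one draw of MODE**
>
> 1. Set $S\leftarrow[B]$.
> 2. While $|S|>K$:
>    - Compute $w_b=1-\lambda_{\max}(M_S^{\dagger}M_b)$ for $b\in S$, with $w_b=1$ if $k=0$.
>    - Delete one module from $S$ with probability proportional to $w_b$.
> 3. Return $S$.

A module is unlikely to be deleted if it carries most of what remains of some outlier direction.

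### 3.4 Memory Analysis

MODE stores $Bk^2$ numbers. As an illustration, cutting the weight matrices of LLaMA3-8B into $4096\times1024$ slices gives 52 equal modules per layer. A one-layer budget then has $K=52$ and $B=1664$. Absorbing $k=26$ outliers costs a factor of two in $\gamma$ and about $1.1$ million stored numbers. Spending the same budget on one layer gives $K=1$, which absorbs no outlier in the worst case.

## 4 Convergence Analysis

**Limitations in existing analysis.** One can sample $K$ coordinates and activate the modules containing them. The guarantees of [8] then use only one direction in each active module, which is why they depend on $d$.

**New challenges.** The useful direction in a module depends on the current error, but the sampler must be fixed in advance. The determinant identities that settle the scalar case do not evaluate the inverse of a submatrix made of whole modules.

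**Analysis highlights.** For MODE, we attach to the deletions a martingale that preserves $V^\top x$ and whose second moment telescopes. For general spectra, we optimize the directions used for volume sampling. A decoupling inequality (Lemma 2) then shows that the same sample controls all remaining directions.

**Main results.**

**Theorem 1.** *MODE has cost at most $\omega\lambda_{k+1}$, where $\omega=\dfrac{B-K}{K-k}$.*

**Corollary 1.** *Draw active sets independently from a sampler of cost at most $\gamma$. Suppose that each inner problem is solved to expected error at most $\varepsilon$, and let $\Delta=f(\theta^0)-f^*$. Then*
$$\frac1N\sum_{n<N}\mathbb E\|\nabla f(\theta^n)\|^2_{(H+\gamma I)^{-1}}\le\frac{2\Delta}N+2\varepsilon.$$
*If also $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $\mu>0$, then*
$$\mathbb Ef(\theta^N)-f^*\le(1-\rho)^N\Delta+\frac\varepsilon\rho,\qquad\rho=\frac{\mu}{\mu+\gamma}.$$

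Neither statement requires convexity. The next theorem applies to every selection rule, including rules that see the full gradient and Hessian.

**Theorem 2.** *Fix $0<\mu\le L$, $0\le k<B$, $N\ge1$, $\epsilon>0$ and any module sizes. When $K>k$, put $\rho_*=\mu/(\mu+\omega L)$. There are a quadratic $f=\frac12\|\cdot\|_H^2$ with $\lambda_{k+1}\le L$ and $\lambda_d\ge\mu$, and a point $\theta^0\ne0$, such that every sequence of exact epochs satisfies the following.*

- *(a) If $K>k$, then $f(\theta^1)\ge(1-\rho_*-\epsilon)f(\theta^0)$.*
- *(b) If also $L\ge2\mu$ and $\rho_*\le\frac14$, then $f(\theta^N)\ge\frac1{17}e^{-23\rho_*N}f(\theta^0)$.*
- *(c) If $K\le k$, then $f(\theta^N)\ge(1-\epsilon)f(\theta^0)$.*

Thus $\rho_*$ is the exact one-epoch rate. Under the conditions of (b), adaptive selection over many epochs improves the worst-case exponent by at most a constant factor.

We next allow an arbitrary spectrum. For a symmetric matrix, $e_j$ denotes the $j$-th elementary symmetric polynomial of its eigenvalues.

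> **Algorithm 2: module volume sampling**
>
> 1. Maximize $e_K(H^{1/2}WH^{1/2})$ over block-diagonal $W\succeq0$ with $\operatorname{tr}W_b=1$ for every $b$.
> 2. Write $W=\sum_\alpha z^\alpha(z^\alpha)^\top$, a finite sum with each $z^\alpha$ supported on one module $b(\alpha)$.
> 3. Draw a $K$-element index set $\mathcal I$ with probability proportional to $\det[(z^\alpha)^\top Hz^\beta]_{\alpha,\beta\in\mathcal I}$.
> 4. Return $S=\{b(\alpha):\alpha\in\mathcal I\}$.

**Theorem 3.** *Algorithm 2 has cost at most*
$$\min_{0\le k<K}\frac{\lambda_{k+1}+\dots+\lambda_{k+B}}{K-k}\ \le\ \frac4K\sum_{K/2<i\le B}\lambda_i.$$
*Conversely, let $B>2K$ and $\bar\lambda_1\ge\dots\ge\bar\lambda_B>0$. There is an $H$ on $B$ scalar modules, with $\lambda_i\le\bar\lambda_i$ for all $i$, on which every sampler has cost at least $\frac1K\sum_{2K<i\le B}\bar\lambda_i$.*

On quadratics, a short inner loop already gives the benefit of Theorem 1.

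**Proposition 2.** *Let $f=\frac12\|\cdot\|_H^2$ with $\lambda_{k+1}\le L$ and $\lambda_d\ge\mu$. Draw $S$ by MODE, and run $T=k+1$ conjugate gradient steps on $S$ from a cleared state. The expected relative decrease of $f$ is at least $\mu/(\mu+(1+2\omega)L)$.*

## 5 Comparison of Sampling Strategies

MISA draws modules without replacement using weights $\exp(\eta G_b)$. In its ideal rule [1, Proposition 1], $G_b$ is the current squared gradient norm. In its implementation, $G_b$ averages past squared gradient norms. We compare such weights under exact epochs, with scalar modules in parts (a) and (b).

**Theorem 4.** *Fix $N\ge1$ and $\epsilon>0$.*

- *(a) Let $k<K$ and $\eta\ge0$. Consider any nonnegative scores bounded by the largest squared gradient norm on the initial sublevel set. There are a quadratic with $\lambda_{k+1}=\lambda_d=1$ and a point $\theta^0\ne0$ such that*
$$\mathbb Ef(\theta^N)\ge\big(1-N(K/B)^{k+1}-\epsilon\big)f(\theta^0).$$
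- *(b) Let $B=2K$ and $\eta>0$, and use current squared gradient norms as scores. There are a quadratic with $\lambda_2=\lambda_d=1$ and a point $\theta^0\ne0$ such that $\mathbb Ef(\theta^N)\ge(1-\epsilon)f(\theta^0)$.*
- *(c) Let $K\ge4k\ge4$. For every $H$, there are $2k$ modules to keep always active and fixed weights for drawing the other $K-2k$, such that the cost is at most $4\lambda_{k+1}B/K$.*

When $K\ge2k$, MODE halves the expected loss in (a) within $O(1/\delta)$ epochs. Uniform and softmax sampling need $\Omega(\delta^{-(k+1)})$ epochs in the worst case. In (b), MODE removes at least a third of the expected loss per epoch whenever $K\ge2$. Part (c) shows that one weight per module suffices, provided some weights may be infinite.

## 6 Conclusion and Limitation

**Conclusions.** With $K$ active modules, the rate can be made independent of the top $K-1$ eigenvalues, and in the worst case of no more. Module sizes play no role in this count. Obtaining the gain requires a suitable sampler, and gradient-norm scores do not provide one in general.

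**Limitations.** The results concern accurate inner solves, or conjugate gradients on quadratics. We do not analyze Adam as the inner solver, and we report no experiments. The lower bounds are worst-case statements about exact epochs. Both samplers need curvature information, whose computation is not counted. MODE tolerates an approximate $V$: its proof applies with $\lambda_{k+1}$ replaced by the largest curvature on $\ker V^\top$.

# Appendix

## A Cost and Convergence

**Proof of Proposition 1.** Assume condition 1. Put $M=\mathbb EH_S^{-1}$ and $y=H_S^{-1}M^{-1}x$. Then $\mathbb Ey=x$. Since $H_S^{-1}HH_S^{-1}=H_S^{-1}$,
$$\mathbb E\|y-x\|_H^2=x^\top(M^{-1}-H)x\le\gamma\|x\|^2.$$

Assume condition 2, and take $x=z-\theta$. Then
$$f_S(\theta)\le f(\theta+y)\le f(z)+\langle\nabla f(z),y-x\rangle+\tfrac12\|y-x\|_H^2.$$
Taking expectations gives (1).

Finally, let $f=\frac12\|\cdot\|_H^2$ and $g=H\theta$. The left side of (1) is $f(\theta)-\frac12g^\top Mg$. The minimum over $z$ of the right side is $f(\theta)-\frac12g^\top(H+\gamma I)^{-1}g$. As $g$ is arbitrary, (1) implies condition 1. ∎

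**Proof of Corollary 1.** With $g=\nabla f(\theta)$, Assumption 1 gives $f_S(\theta)\le f(\theta)-\frac12g^\top H_S^{-1}g$. Taking expectations and telescoping proves the first claim.

For the second, put $u=\sqrt{2(f-f^*)/\mu}$, so that $\|\nabla u\|\ge1$ wherever $u>0$. Fix $c\in(0,1)$, and minimize $u(z)+c\|z-\theta\|$ over the ball $\|z-\theta\|\le\rho u(\theta)$. A minimizer either has $u(z)=0$ or lies on the boundary, since otherwise a small move along $-\nabla u$ improves it. In both cases $u(z)\le(1-c\rho)u(\theta)$. Substituting in (1) and letting $c\to1$ gives
$$\mathbb Ef_S(\theta)-f^*\le\Big((1-\rho)^2+\frac\gamma\mu\rho^2\Big)(f(\theta)-f^*)=(1-\rho)(f(\theta)-f^*).$$
Add $\varepsilon$ and iterate. ∎

## B Analysis of MODE

**Lemma 1.** *Algorithm 1 can be coupled with a random linear map $x\mapsto y\in\mathbb R^S$ such that, for every $x$,*
$$\mathbb Ey=x,\qquad V^\top y=V^\top x,\qquad\mathbb E\|y\|^2\le\frac{B-k}{K-k}\|x\|^2.$$

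*Proof.* Start with $y=x$. Consider a deletion from a set $S$ of size $m>K$, and work inside $\mathbb R^S$. Let $V_S$ consist of the row blocks of $V$ in $S$. Let $Q$ be the orthogonal projector onto its range, and put $\Pi=I-Q$. Since $Q_{bb}=V_bM_S^\dagger V_b^\top$,
$$w_b=1-\|Q_{bb}\|=\lambda_{\min}(\Pi_{bb})\ge0,\qquad w:=\sum_{b\in S}w_b\ge m-\operatorname{tr}Q\ge m-k\ge2.$$

Let $J$ be block diagonal, with block $(w_b/w)\Pi_{bb}^{-1}$ if $w_b>0$ and block $0$ otherwise. Then $0\preceq J\preceq I/w$. Put $z=(I-\Pi J)^{-1}y$. When $b$ is deleted, replace $y$ by
$$y'=z-D_b,\qquad D_b=\Pi U_b\Pi_{bb}^{-1}z_b.$$

The $b$-th block of $y'$ vanishes. Conditionally on the past, $\mathbb ED_b=\Pi Jz=z-y$. Hence $\mathbb Ey'=y$. Moreover, $y'-y=\mathbb ED_b-D_b$ lies in the range of $\Pi$, so $V^\top y'=V^\top y$. Since $\mathbb E\|D_b\|^2=z^\top Jz$,
$$\mathbb E\|y'-y\|^2=z^\top Jz-z^\top J\Pi Jz=y^\top J(I-\Pi J)^{-1}y\le\frac{\|y\|^2}{w-1}.$$
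Therefore $\mathbb E\|y'\|^2\le\frac{m-k}{m-k-1}\|y\|^2$. The product of these factors over $m=K+1,\dots,B$ is $(B-k)/(K-k)$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\mathbb E\|y-x\|^2\le\omega\|x\|^2$ and $y-x\in\ker V^\top$. On that subspace, $\|h\|_H^2\le\lambda_{k+1}\|h\|^2$. Apply condition 2 of Proposition 1. ∎

**Proof of Proposition 2.** By interlacing, $H_{SS}$ has at most $k$ eigenvalues $\nu$ above $L$. The polynomial
$$q(t)=(1-t/L)\prod_{\nu>L}(1-t/\nu)$$
has degree at most $k+1$ and satisfies $q(0)=1$. It vanishes at those eigenvalues, and $0\le q(t)\le1-t/L$ on $[0,L]$. Hence $(1-q(t)^2)/t\ge1/(t+L)$ on the spectrum of $H_{SS}$.

Conjugate gradients is optimal among residual polynomials. With $g=H\theta$, it therefore decreases $f$ by at least $\frac12g^\top(H+LI)_S^{-1}g$. The matrix $H+LI$ has the same eigenvectors as $H$, so MODE has cost at most $2\omega L$ for it. The expected decrease is thus at least $\frac12g^\top(H+(1+2\omega)LI)^{-1}g$. The claim follows from $H\succeq\mu I$. ∎

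## C Proof of Theorem 2

It suffices to treat scalar modules. Extra coordinates can be decoupled, given curvature $L$, and started at zero.

**Step 1: the instance.** Let $u\in\mathbb R^B$ be the unit vector that is zero on $[k]$ and a positive constant elsewhere. Put
$$H_0=LI-(L-\mu)uu^\top,$$
a matrix of the type studied in [21]. For $\xi>0$, let $X\in\mathbb R^{B\times k}$ have $b$-th row $\xi^b(1,b,\dots,b^{k-1})$. Let $Q$ be the orthogonal projector onto its range. Set
$$H=H_0+\Lambda Q,\qquad\theta^0=(I-Q)u.$$
Then $H\succeq\mu I$ and $\lambda_{k+1}\le L$. Also $f\ge\frac12\|\cdot\|_{H_0}^2$, with equality at $\theta^0$.

**Step 2: each outlier freezes one active module.** An exact epoch on $S$ is a linear map. As $\Lambda\to\infty$, it converges to the map that minimizes first $\|Q\,\cdot\|$ and then $\|\cdot\|_{H_0}$ over $\theta+\mathbb R^S$. For $\theta\in\ker X^\top$, the limit minimizes $\|\cdot\|_{H_0}$ over $\theta+C_S$, where $C_S=\mathbb R^S\cap\ker X^\top$.

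Any $k$ rows of $X$ are independent, so $C_S=\{0\}$ when $|S|\le k$. Otherwise, let $S^-$ consist of the $k$ smallest elements of $S$. The matrix $X_SX_{S^-}^{-1}$ is the identity on the rows in $S^-$. Its entry in row $b\notin S^-$ and column $c\in S^-$ is $O(\xi^{b-c})$. Hence, as $\xi\to0$,
$$C_S\to\mathbb R^{S\setminus S^-},\qquad\theta^0\to u.$$

The limiting process minimizes $\frac12\|\cdot\|_{H_0}^2$ from $u$, using at most $\max(K-k,0)$ coordinates of $\{k+1,\dots,B\}$ per epoch. There are finitely many sequences of $N$ sets. So a small $\xi$, followed by a large $\Lambda$, approximates the limit for all of them at once. This proves (c) and reduces (a) and (b) to the limiting process.

**Step 3: one epoch.** Let $R$ be the set updated in the limiting process, and put $q=\|u_R\|^2\le(K-k)/(B-k)$. We have $H_0u=\mu u$ and $(H_0)_{RR}u_R=(L-(L-\mu)q)u_R$. The relative decrease from $u$ is therefore
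$$\frac{\mu q}{L(1-q)+\mu q}\le\rho_*.$$
This proves (a). Equivalently,
$$(u^\top H_0h)^2\le\rho_*\mu\|h\|_{H_0}^2\quad\text{for all }h\in\mathbb R^R.\tag{2}$$

**Step 4: many epochs.** The steps $h^n$ of exact minimization satisfy $\sum_n\|h^n\|_{H_0}^2\le\|u\|_{H_0}^2=\mu$. By (2) and Cauchy–Schwarz,
$$u^\top\theta^n\ge1-\sqrt{n\rho_*}.$$
A coordinate that has just been updated satisfies $\theta_b^n=(1-\mu/L)(u^\top\theta^n)u_b$. Under the hypotheses of (b), it follows that $\theta^n\ge u/4$ coordinatewise for all $n\le m:=\lfloor1/(4\rho_*)\rfloor$.

Each epoch is a linear map with nonnegative coefficients, because its updated coordinates are
$$\theta_b^{\rm new}=\frac{(L-\mu)\,u_b\,u_{R^c}^\top\theta_{R^c}}{L-(L-\mu)q}.$$
We may therefore repeat the estimate to obtain $\theta^N\ge4^{-\lceil N/m\rceil}u$. Since $H_0\succeq\mu I$ and $m\ge1/(8\rho_*)$, the limiting loss ratio is at least
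$$16^{-1-8N\rho_*}>\tfrac1{17}e^{-23N\rho_*}.\qquad∎$$

## D Volume Sampling for Modules

### D.1 A decoupling inequality

We use two classical facts on the positive orthant: Newton's inequality $e_j^2\ge e_{j-1}e_{j+1}$, and the concavity of $e_j^{1/j}$ [19]. We set $e_0=1$ and $e_j=0$ for $j<0$.

**Lemma 2.** *Let $d>K$, and let $(a^\alpha,c^\alpha)$ be a finite family of pairs of vectors in $\mathbb R^d$. Suppose that $\Sigma=\sum_\alpha a^\alpha(a^\alpha)^\top$ has rank at least $K$. Put*
$$Z=e_K(\Sigma),\qquad\gamma=Z/e_{K-1}(\Sigma),\qquad\Phi=\nabla\log e_K(\Sigma).$$
*Draw a $K$-element set $\mathcal I$ with probability $\|a^{\mathcal I}\|^2/Z$, where $a^{\mathcal I}=\bigwedge_{\alpha\in\mathcal I}a^\alpha$. Let $Y=\sum_{\alpha\in\mathcal I}c^\alpha$. Then $\pi_\alpha:=\Pr(\alpha\in\mathcal I)=\|a^\alpha\|_\Phi^2$, and for every $v\in\mathbb R^d$,*
$$\mathbb E\operatorname{dist}^2\big(v-Y,\ \operatorname{span}\{a^\alpha:\alpha\in\mathcal I\}\big)\le\|v-\mathbb EY\|^2+\gamma\sum_\alpha\pi_\alpha\|c^\alpha\|_\Phi^2.\tag{3}$$

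*Proof.* Cauchy–Binet gives
$$e_K\Big(\sum_\alpha t_\alpha a^\alpha(a^\alpha)^\top\Big)=\sum_{\mathcal I}\|a^{\mathcal I}\|^2\prod_{\alpha\in\mathcal I}t_\alpha.$$
This verifies the normalization, and differentiating at $t=\mathbf 1$ gives $\pi_\alpha$.

The left side of (3) equals $\mathcal E/Z$, where
$$\mathcal E=\sum_{\mathcal I}\Big\|\Big(v-\sum_{\alpha\in\mathcal I}c^\alpha\Big)\wedge a^{\mathcal I}\Big\|^2.$$
Both sides are continuous in the vectors. By adding small vectors $a^\alpha$ with $c^\alpha=0$ and rotating, we may assume $\Sigma=\operatorname{diag}(s)$ with all $s_p>0$. Write $s_{-A}$ for $s$ with the entries in $A$ removed. Then $\Phi=\operatorname{diag}(\phi)$, where $\phi_p=e_{K-1}(s_{-p})/Z$.

Regard the coordinates $a_p$ and $c_p$ as functions of $\alpha$. Products are pointwise, and inner products are sums over $\alpha$. The functions $a_p$ are orthogonal, with $\|a_p\|^2=s_p$. Define
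$$F_{rp}=c_ra_p-c_pa_r,\qquad t_{rp}=\langle F_{rp},a_p\rangle,\qquad D=\sum_p\phi_pa_pc_p,\qquad m_r=\langle D,a_r\rangle.$$
Then
$$(\mathbb EY)_r=\sum_p\phi_p\langle a_p^2,c_r\rangle=\tau_r+m_r,\qquad\text{where }\tau_r=\sum_{p\ne r}\phi_pt_{rp}.\tag{4}$$
Lagrange's identity, applied for each $\alpha$, gives
$$\sum_\alpha\pi_\alpha\|c^\alpha\|_\Phi^2=\|D\|^2+\sum_{p<r}\phi_p\phi_r\|F_{rp}\|^2.\tag{5}$$

**Expanding the error.** Cauchy–Binet also gives $\sum_{|\mathcal J|=n}a^{\mathcal J}(a^{\mathcal J})^\top=\bigwedge^n\Sigma$, which is diagonal. Hence, for $j$-vectors $\zeta$ and $\zeta'$,
$$\sum_{|\mathcal J|=n}\langle\zeta\wedge a^{\mathcal J},\zeta'\wedge a^{\mathcal J}\rangle=\sum_{|A|=j}e_n(s_{-A})\,\zeta_A\zeta'_A.$$
Expand the square in $\mathcal E$ into terms of the types $(v,v)$, $(v,c^\alpha)$, $(c^\alpha,c^\alpha)$ and $(c^\alpha,c^\beta)$ with $\alpha\ne\beta$. Apply the identity with $n=K$, $K-1$, $K-1$ and $K-2$, respectively. Repeated indices give zero wedge products, so
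$$\begin{aligned}\mathcal E={}&\sum_re_K(s_{-r})v_r^2-2\sum_rv_r\sum_{p\ne r}e_{K-1}(s_{-pr})t_{rp}\\&+\sum_{p<r}e_{K-1}(s_{-pr})\|F_{rp}\|^2+\sum_{|A|=3}e_{K-2}(s_{-A})\,C_A,\end{aligned}$$
where
$$C_A=\sum_{\alpha,\beta}(c^\alpha\wedge a^\alpha\wedge a^\beta)_A\,(c^\beta\wedge a^\alpha\wedge a^\beta)_A.$$

To bound $C_A$, take $A=\{1,2,3\}$. Put $(g_1,g_2,g_3)=(F_{23},F_{31},F_{12})$ and $R_{ij}=\langle g_i,a_j\rangle$. The two factors in $C_A$ are $\sum_ig_i(\alpha)a_i(\beta)$ and $-\sum_jg_j(\beta)a_j(\alpha)$. Thus $C_A=-\sum_{i,j}R_{ij}R_{ji}$.

The diagonal terms are nonpositive. Also $R_{12}=-t_{32}$ and $R_{21}=t_{31}$, and similarly after cyclic shifts. Hence
$$C_A\le2(t_{31}t_{32}+t_{12}t_{13}+t_{23}t_{21}).$$

For fixed $r$, define $P_j(\epsilon)=e_j\big((s_p+\epsilon t_{rp})_{p\ne r}\big)$. Below, these polynomials and their derivatives are evaluated at $0$ unless an argument is shown. We have proved
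$$\mathcal E\le\sum_r\underbrace{\big(P_Kv_r^2-2P_K'v_r+P_K''\big)}_{\mathrm I_r}+\underbrace{\sum_{p<r}e_{K-1}(s_{-pr})\|F_{rp}\|^2}_{\mathrm{II}}.\tag{6}$$

**Bounding term $\mathrm I_r$.** Append $n$ variables equal to $z/n$ to the arguments of $e_K$ in $P_K(\epsilon)$, and let $n\to\infty$. The limit is
$$\psi(\epsilon,z)=\sum_jP_{K-j}(\epsilon)\frac{z^j}{j!}.$$
It is log-concave for small $|\epsilon|$ and $z\ge0$, and $\psi(0,0)=P_K>0$. Therefore $\nabla^2\log\psi(0,0)\preceq0$. Consider
$$G=\begin{pmatrix}P_K&P_K'&P_{K-1}\\P_K'&P_K''&P_{K-1}'\\P_{K-1}&P_{K-1}'&P_{K-2}\end{pmatrix}.$$
The Schur complement of its top left entry is $P_K\nabla^2\log\psi(0,0)$, so $G$ has exactly one positive eigenvalue. Consequently $(u^\top Gu)(w^\top Gw)\le(u^\top Gw)^2$ whenever $w^\top Gw>0$.

Take $u=(-v_r,1,0)$ and $w=(1,0,s_r)$. Using $e_j(s)=P_j+s_rP_{j-1}$ and $P_K'+s_rP_{K-1}'=Z\tau_r$, we find
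$$u^\top Gu=\mathrm I_r,\qquad u^\top Gw=-Z(v_r-\tau_r),\qquad w^\top Gw=Z(1+s_r/\gamma).$$
By (4) and the ordinary Cauchy–Schwarz inequality,
$$\frac{\mathrm I_r}Z\le\frac{(v_r-\tau_r)^2}{1+s_r/\gamma}\le(v-\mathbb EY)_r^2+\gamma\frac{m_r^2}{s_r}.$$
Bessel's inequality gives $\sum_rm_r^2/s_r\le\|D\|^2$. Hence
$$\frac1Z\sum_r\mathrm I_r\le\|v-\mathbb EY\|^2+\gamma\|D\|^2.\tag{7}$$

**Bounding term II.** Expanding in $s_p$ and $s_r$ and using Newton's inequality gives
$$e_{K-1}(s_{-p})e_{K-1}(s_{-r})-e_{K-1}(s)e_{K-1}(s_{-pr})=s_ps_r\big(e_{K-2}^2-e_{K-1}e_{K-3}\big)(s_{-pr})\ge0.$$
Thus $e_{K-1}(s_{-pr})/Z\le\gamma\phi_p\phi_r$. Together with (5), (6) and (7), this proves (3). ∎

### D.2 Proof of Theorem 3

**Upper bound.** Every feasible $W$ has rank at least $B$, and a maximizer exists by compactness. Apply Lemma 2 with $a^\alpha=H^{1/2}z^\alpha$, so that $\Sigma=H^{1/2}WH^{1/2}$.

The gradient of $\log e_K(\Sigma)$ with respect to $W$ is $\Gamma=H^{1/2}\Phi H^{1/2}\succ0$. First-order optimality of each block $W_b$ gives
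$$\pi_b:=\sum_{\alpha:\,b(\alpha)=b}\pi_\alpha=\operatorname{tr}(W_b\Gamma_{bb})=\|\Gamma_{bb}\|>0.$$

Given $\theta$ and $x$, take $v=-H^{1/2}\theta$ and $c^\alpha=H^{1/2}U_bx_b/\pi_b$, where $b=b(\alpha)$. Then
$$\mathbb EY=H^{1/2}x,\qquad\sum_\alpha\pi_\alpha\|c^\alpha\|_\Phi^2=\sum_b\frac{x_b^\top\Gamma_{bb}x_b}{\pi_b}\le\|x\|^2.$$
Both $Y$ and the sampled vectors $a^\alpha$ lie in $H^{1/2}\mathbb R^S$. Hence (3) yields
$$\mathbb E\min_{h\in\mathbb R^S}\|\theta+h\|_H^2\le\|\theta+x\|_H^2+\gamma\|x\|^2.$$
By Proposition 1, the cost is at most $\gamma=e_K(\Sigma)/e_{K-1}(\Sigma)$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$, and fix $k<K$. Every $K$-element set has at least $K-k$ indices above $k$. As in [10], this gives $(K-k)e_K(s)\le e_{K-1}(s)\sum_{i>k}s_i$. Since $0\preceq W\preceq I$ and $\operatorname{tr}W=B$, Ky Fan's principle gives
$$\sum_{i>k}s_i\le\operatorname{tr}\big((I-VV^\top)\Sigma\big)=\operatorname{tr}\big(H^{1/2}(I-VV^\top)H^{1/2}W\big)\le\sum_{i=k+1}^{k+B}\lambda_i.$$
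This proves the first bound. For the second, take $k=\lfloor K/2\rfloor$. Then $K-k\ge K/2$, and the last sum is at most $\frac B{B-k}\sum_{i=k+1}^B\lambda_i\le2\sum_{i=k+1}^B\lambda_i$.

**Lower bound.** Put $\ell_b=\min(\bar\lambda_b,\bar\lambda_{2K})$, $\tau=\sum_b\ell_b$ and $x_b=\sqrt{\ell_b/\tau}$. Define
$$H=(I-xx^\top)\operatorname{diag}(\ell)(I-xx^\top)+\ell_Bxx^\top.$$
Interlacing gives $0<\lambda_i\le\ell_i\le\bar\lambda_i$.

Let $y\in\mathbb R^S$ and $a=x^\top y$. Cauchy–Schwarz gives
$$\|y-x\|_H^2\ge\tau\sum_{b\in S}x_b^2(y_b-ax_b)^2\ge\frac{\tau a^2}K\Big(1-\sum_{b\in S}x_b^2\Big)^2\ge\frac{a^2}K\big(\tau-2K\bar\lambda_{2K}\big).$$
The last bracket equals $\sum_{2K<i\le B}\bar\lambda_i$. If $\mathbb Ey=x$, then $\mathbb Ea^2\ge1$. Condition 2 of Proposition 1 completes the proof. ∎

## E Proof of Theorem 4

**(a)** Let $Q$ project onto the vectors supported on $[k+1]$ whose entries sum to zero. Take $H=I+\Lambda Q$ and $\theta^0=R\,\mathbf 1_{[k+1]}$.

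In the limit $\Lambda\to\infty$, as in Appendix C, the first $k+1$ coordinates must stay equal. An epoch therefore leaves $\theta^0$ fixed unless it activates all of them. Under uniform sampling, this has probability
$$\prod_{j=0}^k\frac{K-j}{B-j}\le(K/B)^{k+1}.$$
A union bound proves the claim for uniform sampling, with $\epsilon/2$ in place of $\epsilon$, once $\Lambda$ is large.

Now fix $\Lambda$ and let $R\to0$. The loss ratio of each sequence of sets is unchanged. All scores tend to zero uniformly, so the law of the first $N$ sets tends to the uniform law.

**(b)** Take $H=I+\Lambda\mathbf 1\mathbf 1^\top$ and $c=\Lambda K/(1+\Lambda K)$. Split the modules into two halves. Start with value $-cR$ on the first half and $R$ on the second. The gradient is $0$ on the first half and $(1+c)R$ on the second.

Minimizing over the second half sets it to $c^2R$. The new state is the old one with the halves exchanged, multiplied by $-c$. So if every epoch selects the half with nonzero gradient, the loss ratio after $N$ epochs is $c^{2N}$.

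Choose $\Lambda$ so that $c^{2N}\ge1-\epsilon/2$. As $R\to\infty$, the softmax makes exactly these $N$ selections with probability tending to one.

**(c)** Apply Lemma 1, with $2k$ in place of $K$, to the columns of $V$. Some realization gives a set $S_0$ of $2k$ modules and a matrix $F$ with columns in $\mathbb R^{S_0}$ such that
$$V^\top F=I,\qquad\|F\|_{\rm F}^2\le k\cdot\frac{B-k}{k}=B-k.$$
For $b\notin S_0$, put $\ell_b=1+\|FV_b^\top\|_{\rm F}^2$. Their sum $\ell$ is at most $B+\|F\|_{\rm F}^2\le2B$. Set $p_b=\ell_b/\ell$.

Given $x$, define $h_b=U_bx_b-FV_b^\top x_b$ for $b\notin S_0$. Then
$$V^\top h_b=0,\qquad\|h_b\|^2\le\ell_b\|x_b\|^2,\qquad x-\sum_{b\notin S_0}h_b\in\mathbb R^{S_0}.$$
Draw $b_1,\dots,b_m$ independently from $p$, where $m=K-2k\ge K/2$, and put
$$y=x-\sum_{b\notin S_0}h_b+\frac1m\sum_{j=1}^m\frac{h_{b_j}}{p_{b_j}}.$$
This vector is supported on $S_0\cup\{b_1,\dots,b_m\}$. It satisfies $\mathbb Ey=x$ and $y-x\in\ker V^\top$, and
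$$\mathbb E\|y-x\|^2\le\frac\ell m\|x\|^2\le\frac{4B}K\|x\|^2.$$
Proposition 1 gives the stated cost. Sampling without replacement amounts to continuing these draws until $m$ distinct modules appear, which can only enlarge the active set. ∎
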